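# Hadamard well-posed problems with weighted elliptic energies: rigidity in the plane and flexibility in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Necessary and sufficient conditions are given for Hadamard well-posedness of vector optimization problems with finitely many criteria. For convex integral functionals with uniform quadratic bounds, well-posedness under all linear loads is shown to be equivalent to $\Gamma_C$-convergence. Suppose next that the criteria are weighted integrals of one smooth, uniformly elliptic energy density, with weights bounded above and away from zero. In dimensions one and two, well-posedness then holds exactly when the first criterion $\Gamma$-converges and the ratios of the weights converge in measure. In dimension three and higher this rigidity fails. There the limits of well-posed, uniformly elliptic, isotropic quadratic problems are determined exactly. They include every uniformly elliptic quadratic vector problem, and the ellipticity bounds needed do not depend on the number of criteria. The construction folds space along the Schwarz minimal surface.

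**Keywords** Vector optimization · Hadamard well-posedness · $\Gamma_C$-convergence · Scalarization · Homogenization · Minimal surface

## 1 Introduction

An optimization problem is Hadamard well-posed when its solutions depend continuously on its data. For scalar problems the appropriate convergence of data is $\Gamma$-convergence, and the main test cases are integral functionals with oscillating coefficients, see [2,6,7,9]. Two classical theorems describe this case. Every sequence of convex integral functionals with uniform quadratic bounds has a $\Gamma$-convergent subsequence. Moreover, by a theorem of Marino and Spagnolo [13], every uniformly elliptic quadratic functional is a limit of uniformly elliptic isotropic ones.

For vector problems, Lucchetti and Miglierina [12] studied stability under convexity assumptions. Oppezzi and Rossi [16] introduced $\Gamma_C$-convergence and proved a convergence theorem for approximate minimizers. Li and Zhang [11] defined generalized and extended Hadamard well-posedness. They derived both by scalarization from $\Gamma_C$-convergence and upper semicontinuity of the limit. These results are sufficient conditions, and they leave three questions open. Is $\Gamma_C$-convergence necessary for well-posedness? Can well-posedness be read from the coefficients of a variational problem? Which problems occur as well-posed limits?

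The difficulty is that one recovery sequence has to serve all criteria at once. It is known in optimal control that a second energy, evaluated along the minimizers of a first one, need not converge to its own homogenized limit [10]. Multicriteria variational problems with fixed data are treated in [19].

We address the three questions for the componentwise order on $\mathbb R^m$. First, we prove converses of the theorem of Li and Zhang. For equi-coercive sequences with comparable criteria that converge at one point, well-posedness under all bounded continuous perturbations is equivalent to $\Gamma_C$-convergence (Theorem 3.1). For convex integral functionals with quadratic bounds, linear loads suffice (Theorem 3.2). No regularity of the limit problem is assumed.

Second, we consider criteria $\int r_n^i(x)h_n(x,\nabla u)\,dx$, where $h_n$ is smooth and uniformly elliptic in the gradient and the weights are bounded above and away from zero. In dimensions one and two, such a sequence is well-posed if and only if the first criterion $\Gamma$-converges and the ratios of the weights converge in measure (Theorem 4.1). If the ratios oscillate, no vector problem at all is a well-posed limit.

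Third, we show that the situation is the opposite in dimension $d\ge3$. We determine all well-posed limits of isotropic quadratic criteria whose coefficient vectors stay in a compact subset of a given open convex cone (Theorem 5.1). In particular, for two or more criteria, the Marino–Spagnolo theorem fails for $\Gamma_C$-convergence when $d=2$ and holds when $d\ge3$. Its constants are then independent of the number of criteria (Corollary 5.1).

The main point in the last result is uniform ellipticity. With degenerating coefficients one can separate conducting fibres from each other, as in the closure theorem of Camar-Eddine and Seppecher [5]. With uniform bounds no insulating material is available. We construct instead two interpenetrating, uniformly elliptic conductors that are in perfect contact and yet exchange no current under any applied mean field (Proposition 5.1).

The planar proof uses the Jacobian bound of Alessandrini and Nesi [1]. Briane, Milton and Nesi [4] showed that this Jacobian can change sign in three dimensions, and our construction exploits such a change of sign. Triply periodic minimal surfaces appeared in a different two-criteria problem for composites in [18].

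Section 2 collects definitions and known facts. Section 3 contains the scalarization and converse theorems. Section 4 treats dimensions one and two, and Section 5 treats higher dimensions.

## 2 Preliminaries and notation

Throughout, $C=\mathbb R^m_+$ and $q=(1,\dots,1)$. Inequalities between vectors, strict or not, are componentwise. Let $X$ be a metric space and $f:X\to\mathbb R^m$. We write $(X,f)$ for the problem of minimizing $f$ on $X$. For $\varepsilon\ge0$, its weak $\varepsilon q$-efficient solutions form the set

$$\mathrm{WEff}(f,\varepsilon)=\{x\in X:\ \text{no } z\in X \text{ satisfies } f(z)<f(x)-\varepsilon q\}.$$

The outer limit of a sequence of sets is denoted by $\operatorname{Limsup}$. In metric spaces the convergence of [16] takes the following form.

**Definition 2.1** The sequence $\{f_n\}$ $\Gamma_C$-converges to $f$ at $x$ if

(i) $\liminf_n f_n^i(x_n)\ge f^i(x)$ for all $i$ and all $x_n\to x$;

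(ii) $f_n(x_n)\to f(x)$ for some $x_n\to x$, called a recovery sequence.

If this holds at every $x$, we write $f_n\overset{\Gamma_C}{\to}f$. For $m=1$ this is $\Gamma$-convergence.

**Definition 2.2** [11] The problem $(X,f)$ is *generalized Hadamard well-posed* with respect to $\{f_n\}$ if

$$\operatorname{Limsup}_n\mathrm{WEff}(f_n,\varepsilon_n)\subset\mathrm{WEff}(f,0)\quad\text{whenever }0\le\varepsilon_n\to0.$$

It is *extended Hadamard well-posed* with respect to $\{f_n\}$ if $\operatorname{Limsup}_n\mathrm{WEff}(f_n,\varepsilon)\subset\mathrm{WEff}(f,\varepsilon)$ for all sufficiently small $\varepsilon\ge0$.

In [11], $\Gamma_C$-convergence is part of these definitions. We omit it because we want to decide whether it is needed. The extended property implies the generalized one, since $\bigcap_{\varepsilon>0}\mathrm{WEff}(f,\varepsilon)=\mathrm{WEff}(f,0)$.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $H$ be $H^1_0(\Omega)$ with the $L^2$ distance. For $0<\alpha\le\beta$, let $\mathcal I(\alpha,\beta)$ be the set of Carathéodory functions $h(x,\xi)$ that are convex in $\xi\in\mathbb R^d$ and satisfy

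$$\alpha|\xi|^2\le h(x,\xi)\le\beta|\xi|^2.$$

Put $E_h(u)=\int_\Omega h(x,\nabla u)\,dx$. The bounds exclude linear null Lagrangians, so $E_h$ determines $h$. We write $h_n\overset{\Gamma}{\to}h$ if $E_{h_n}$ $\Gamma$-converges to $E_h$ on $H$. A symmetric matrix field $A$ is identified with the integrand $A(x)\xi\cdot\xi$.

For a cube $Q$, let $\langle\cdot\rangle_Q$ denote the mean over $Q$, and put

$$[h]_Q(\xi)=\min\{\langle h(\cdot,\xi+\nabla v)\rangle_Q:\ v\in H^1_{\rm per}(Q)\}.$$

A minimizing field $\xi+\nabla v$ is called a *cell field*. For a matrix field $A$ it equals $P\xi$, where $P$ is the *corrector matrix*, and $[A]_Q$ is again a matrix. On the unit torus $\mathbb T^d$ we omit $Q$.

**Lemma 2.1** [3,6,9,13]

(i) *$\Gamma$-convergence on $\mathcal I(\alpha,\beta)$ is metrizable and compact. The matrix fields form a closed subset, on which convergence in measure implies $\Gamma$-convergence.*

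(ii) *If finitely many disjoint open sets cover $\Omega$ up to a null set, then $\Gamma$-convergence on $\Omega$ is equivalent to $\Gamma$-convergence on each of them.*

(iii) *If $h_n\overset{\Gamma}{\to}h$, then $[h_n]_Q\to[h]_Q$ locally uniformly for every cube $Q\subset\Omega$. For almost every $x$, $[h]_Q\to h(x,\cdot)$ locally uniformly as $Q\ni x$ shrinks to $x$.*

(iv) *If $A$ is a uniformly elliptic matrix field on $\mathbb T^d$, then $A(nx)\overset{\Gamma}{\to}[A]$.*

(v) *(Marino–Spagnolo) Every matrix field in $\mathcal I(\alpha,\beta)$ is a $\Gamma$-limit of fields $a_n(x)I$ with $0<\alpha'\le a_n\le\beta'$, where $\alpha',\beta'$ depend only on $d,\alpha,\beta$.*

**Lemma 2.2** [1] *Let $A\in\mathcal I(\alpha,\beta)$ be a matrix field on $\mathbb T^2$ with corrector matrix $P$. There are $c,p>0$, depending only on $\alpha,\beta$, such that $\int_G\det P\,dx\ge c|G|^p$ for every measurable $G\subset\mathbb T^2$.*

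We also need a standard consequence of higher integrability.

**Lemma 2.3** *Let $h,h_n\in\mathcal I(\alpha,\beta)$, and let $r,r_n$ be measurable with values in $[1/R,R]$. There are $c,\gamma>0$, depending only on $d,\alpha,\beta,R$, such that for every cube $Q$ and every constant $\rho\in[1/R,R]$,*

$$\big|[rh]_Q(\xi)-\rho[h]_Q(\xi)\big|\le c|\xi|^2\langle|r-\rho|\rangle_Q^\gamma. \tag{1}$$

*If $h_n\overset{\Gamma}{\to}h$ and $r_n\to r$ in measure, then $r_nh_n\overset{\Gamma}{\to}rh$.*

*Proof* By [8], the cell fields $e$ of $h$ and of $rh$ satisfy $\langle|e|^s\rangle_Q\le c|\xi|^s$ for some $s>2$. Use each as a competitor in the other cell problem. Hölder's inequality gives (1) with $\gamma=1-2/s$.

Let $h'$ be the $\Gamma$-limit of a subsequence of $r_nh_n$. Apply (1) to $r_n$ and $h_n$ with $\rho=\langle r\rangle_Q$. Let $n\to\infty$ and then shrink $Q$. Lemma 2.1(iii) gives $h'=rh$. □

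## 3 Scalarization and necessity of $\Gamma_C$-convergence

In this section we reduce $\Gamma_C$-convergence to $m+1$ scalar convergences and show that it is forced by well-posedness.

**Proposition 3.1** *Let $f_n,f:X\to\mathbb R^m$.*

(i) *$f_n\overset{\Gamma_C}{\to}f$ if and only if each $f_n^i$ $\Gamma$-converges to $f^i$ and $\sum_if_n^i$ $\Gamma$-converges to $\sum_if^i$. In that case $\lambda\cdot f_n$ $\Gamma$-converges to $\lambda\cdot f$ for every $\lambda\in C$.*

(ii) *If $f_n\overset{\Gamma_C}{\to}f$, then $(X,f)$ is extended Hadamard well-posed with respect to $\{f_n\}$.*

*Proof* (i) Given the lower bounds for the components, a recovery sequence for the sum is a recovery sequence for each component. The other assertions follow directly from Definition 2.1.

(ii) Let $x_k\in\mathrm{WEff}(f_{n_k},\varepsilon)$ and $x_k\to x$. Suppose that $f(z)<f(x)-\varepsilon q$, and let $z_n$ be a recovery sequence for $z$. Then $f_{n_k}(z_{n_k})<f_{n_k}(x_k)-\varepsilon q$ for large $k$, a contradiction. □

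*Remark 3.1* Part (ii) is the usual argument for approximate minimizers, cf. [16]. It needs no upper semicontinuity, which matters because $E_h$ is nowhere upper semicontinuous on $H$. The example in [11, Remark 4.1(b)] does not contradict it, since the weakly efficient set of the limit function there is $(-\infty,0]$.

**Theorem 3.1** *Let $X$ be separable and $f_n,f:X\to\mathbb R^m$. Assume that $0\le f_n^i\le c(1+f_n^j)$ for some $c$ and all $i,j,n$, and that for each $t$ the sets $\{f_n^1\le t\}$ lie in one compact set. Assume also that $\{f_n\}$ $\Gamma_C$-converges to $f$ at one point $x_0$. Then the following are equivalent:*

(i) *$f_n\overset{\Gamma_C}{\to}f$;*

(ii) *for every bounded continuous $g:X\to\mathbb R^m$, the problem $(X,f+g)$ is extended Hadamard well-posed with respect to $\{f_n+g\}$;*

(iii) *the same holds with "generalized" in place of "extended".*

*Proof* Only (iii)⇒(i) needs proof. By Proposition 3.1(i), it suffices to find in every subsequence a further one that $\Gamma_C$-converges to $f$. Property (iii) passes to subsequences. Since $X$ is separable, we may assume that the sets $\{(x,y):y\ge f_n(x)\}$ converge in the Painlevé–Kuratowski sense to a closed set $G$. Its fibres satisfy $G(x)+C\subset G(x)\subset C$. We claim that

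$$G(u)-f(u)\subset G(v)-f(v)\qquad\text{for all }u\ne v. \tag{2}$$

Let $y\in G(u)$. After lowering $y$ along $q$, we may assume that $y-tq\notin G(u)$ for all $t>0$. Suppose that $y+f(v)-f(u)\notin G(v)$. Then $y+z\notin G(v)$, where $z=f(v)-f(u)+\eta q$ and $\eta>0$ is small.

Take a bounded continuous $g_0$ with $g_0(u)=0$ and $g_0(v)=-z$. By the definition of $G$, the functions $\psi_n=\max_i(f_n^i+g_0^i-y^i)$ $\Gamma$-converge to

$$\psi(x)=\inf\{t:\ y-g_0(x)+tq\in G(x)\}\in\mathbb R\cup\{+\infty\}.$$

This function is lower semicontinuous and bounded below, and $\psi(u)=0<\psi(v)$. Its negative part is thus bounded and tends to zero at $u$ and $v$. Hence there is a bounded continuous $\gamma\ge-\psi$ with $\gamma(u)=\gamma(v)=0$; one can take a function of the distance to $\{u,v\}$.

Now $u$ minimizes $\psi+\gamma$. By equi-coercivity, a recovery sequence $u_n\to u$ consists of $\varepsilon_n$-minimizers of $\psi_n+\gamma$ with $\varepsilon_n\to0$. With $g=g_0+\gamma q$ this gives $u_n\in\mathrm{WEff}(f_n+g,\varepsilon_n)$. By (iii), $u\in\mathrm{WEff}(f+g,0)$. But $(f+g)(v)=(f+g)(u)-\eta q$. This contradiction proves (2).

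Since $G(x_0)=f(x_0)+C$, (2) gives $G(x)=f(x)+C$ for all $x$. If $x_n\to x$ and one component of $f_n(x_n)$ is bounded along a subsequence, then all components are, and every cluster point lies in $G(x)$. This proves Definition 2.1(i). Part (ii) then follows from $f(x)\in G(x)$. □

*Example 3.1* Convergence at one point cannot be omitted. Let $X=[0,1]$, $f_n(x)=(1+\cos nx,1-\cos nx)$ and $f=0$. Given $x_n$ and $z$, there are $z_n\to z$ with $f_n(z_n)=f_n(x_n)$, so (ii) holds. The components $\Gamma$-converge to $0$ and their sum to $2$, so there is no $\Gamma_C$-limit.

For convex integral functionals it is enough to test with *loads*, that is, with elements $L\in H^{-1}(\Omega)^m$. The scalar model of the next result is Attouch's theorem on convergence of subdifferentials [2].

**Theorem 3.2** *Let $F_n=(E_{h_n^1},\dots,E_{h_n^m})$ with $h_n^i\in\mathcal I(\alpha,\beta)$. Let $F:H\to\mathbb R^m$ be any map with $F(0)=0$. Then $F_n\overset{\Gamma_C}{\to}F$ if and only if, for every load $L$, the problem $(H,F-L)$ is generalized Hadamard well-posed with respect to $\{F_n-L\}$. The same is true for extended well-posedness.*

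*Proof* A sequence along which a component of $F_n-L$ is bounded above is bounded in $H^1_0$. If it converges in $H$, it therefore converges weakly in $H^1_0$. So $F_n\overset{\Gamma_C}{\to}F$ implies $F_n-L\overset{\Gamma_C}{\to}F-L$, and Proposition 3.1(ii) applies.

Conversely, assume generalized well-posedness for all loads. Fix $\lambda\in C$ with $\lambda\cdot q=1$, and let $E$ be the $\Gamma$-limit of a subsequence of $\lambda\cdot F_n$. It is convex and continuous on $H^1_0$, and $E(0)=0$. By Lemma 2.1(i) and Proposition 3.1(i), it suffices to prove $E=\lambda\cdot F$.

Let $u\in H$ and $\ell\in\partial E(u)$. A recovery sequence for $u$ consists of $\varepsilon_n$-minimizers of $\lambda\cdot F_n-\ell$ with $\varepsilon_n\to0$. Hence $u\in\mathrm{WEff}(F-L,0)$ for every $L$ with $\lambda\cdot L=\ell$.

Given $v\ne u$, put $y=F(v)-F(u)$, choose $\zeta\in H^{-1}$ with $\zeta(v-u)=1$, and take

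$$L(w)=\ell(w)q+\zeta(w)\big(y-(\lambda\cdot y)q\big).$$

Then $\lambda\cdot L=\ell$ and $(F-L)(v)-(F-L)(u)=(\lambda\cdot y-\ell(v-u))q$. Weak efficiency of $u$ gives

$$\lambda\cdot F(v)-\lambda\cdot F(u)\ge\ell(v-u).$$

Now put $u_k=ku/N$ for $0\le k\le N$ and choose $\ell_k\in\partial E(u_k)$, with $\ell_0$ and $\ell_N$ independent of $N$. The increments of both $E$ and $\lambda\cdot F$ from $u_k$ to $u_{k+1}$ lie between $\ell_k(u)/N$ and $\ell_{k+1}(u)/N$. Summation gives

$$|E(u)-\lambda\cdot F(u)|\le(\ell_N-\ell_0)(u)/N\to0.\qquad\square$$

When the equivalent conditions of Theorem 3.2 hold, we say that $\{F_n\}$ is *well-posed with limit $F$*.

## 4 Hadamard well-posedness in dimensions one and two

In this section we characterize well-posedness in terms of the coefficients. We call $h\in\mathcal I(\alpha,\beta)$ *regular* if it is of class $C^2$ in $\xi$ and $2\alpha I\le D^2_\xi h\le2\beta I$. No regularity in $x$ is required.

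The next lemma uses twice that the determinant is a null Lagrangian. Its use in the variable $x$ is classical in the theory of composites [14]. Its use in the mean field $\xi$ allows us to treat nonlinear problems.

**Lemma 4.1** *Let $d\le2$. For every $\eta>0$ there is $\delta=\delta(\eta,\alpha,\beta,R)>0$ with the following property. If $h$ is regular, $1/R\le r\le R$, and*

$$[(1+r)h]_Q(\xi)-[h]_Q(\xi)-[rh]_Q(\xi)\le\delta\qquad\text{for }|\xi|\le1, \tag{3}$$

*then $\langle|r-\langle r\rangle_Q|\rangle_Q\le\eta$.*

*Proof* By scaling we work on $\mathbb T^d$. Let $h_n,r_n$ satisfy (3) with $\delta_n\to0$. It suffices to show that a subsequence of $r_n$ converges in measure to a constant.

Let $e_n,e_n',e_n''$ be the cell fields of $h_n$, $r_nh_n$ and $(1+r_n)h_n$, regarded as functions of $(x,\xi)$. By uniform convexity, the left side of (3) is at least

$$\alpha\|e_n''-e_n\|_2^2+(\alpha/R)\|e_n''-e_n'\|_2^2.$$

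The fluxes $j_n=D_\xi h_n(x,e_n)$ and $j_n'=r_nD_\xi h_n(x,e_n')$ are divergence free in $x$, and it follows that

$$\sup_{|\xi|\le1}\|j_n'-r_nj_n\|_{L^2(\mathbb T^d)}\to0. \tag{4}$$

If $d=1$, the fluxes are bounded constants and $j_n\ge2\alpha$ at $\xi=1$. The claim then follows from (4).

Let $d=2$. The difference quotients of $e_n$ in $\xi$ solve linear cell problems with uniformly elliptic coefficients. These coefficients converge in measure to $A=D_\xi^2h_n(x,e_n)$. Hence $\xi\mapsto j_n$ is Lipschitz into $L^2$, uniformly in $n$, and $D_\xi j_n=AP$, where $P$ is the corrector matrix of $A$. The same applies to $j_n'$.

The means $\mu_n(\xi)=\langle j_n\rangle$ and $\mu_n'(\xi)=\langle j_n'\rangle$ therefore have symmetric, uniformly elliptic derivatives. Along a subsequence they converge uniformly on the unit disc $B$ to Lipschitz maps $\mu,\mu'$ with the same property. Fix a Lebesgue point $\xi_0\in B$ of $D\mu$ and $D\mu'$. Since both matrices are symmetric and positive definite, there is a real $t$ with

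$$\det\big(D\mu'(\xi_0)-tD\mu(\xi_0)\big)=0. \tag{5}$$

Let $\chi\in C_c^\infty(B)$ be nonnegative with integral one. For $k\in H^1(B;\mathbb R^2)$ put $\mathcal D(k)=\int\chi\det D_\xi k\,d\xi$. Integration by parts gives

$$|\mathcal D(k)-\mathcal D(k')|\le c_\chi\|k-k'\|_2\big(\|Dk\|_2+\|Dk'\|_2\big). \tag{6}$$

For almost every $x$, apply (6) to $k=(r_n(x)-t)j_n(x,\cdot)$ and $k'=(j_n'-tj_n)(x,\cdot)$. Integrate in $x$ and use (4). With $w_n(x)=\mathcal D(j_n(x,\cdot))$ we obtain

$$\int(r_n-t)^2w_n\,dx=\int\mathcal D\big((j_n'-tj_n)(x,\cdot)\big)\,dx+o(1).$$

The columns of $D_\xi(j_n'-tj_n)$ are periodic divergence-free fields in the plane. So the mean of its determinant is the determinant of its mean. The last integral thus equals $\mathcal D(\mu_n'-t\mu_n)$, which tends to $\mathcal D(\mu'-t\mu)$ by (6).

On the other hand, $w_n=\int\chi\det A\det P\,d\xi$. Lemma 2.2 gives $\int_Gw_n\ge c|G|^p$ for all measurable $G$, with $c,p$ independent of $n$ and $\chi$. Hence, for every $s>0$,

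$$c\,s^2\limsup_n|\{|r_n-t|>s\}|^p\le\mathcal D(\mu'-t\mu).$$

Let $\chi$ run through standard mollifiers centred at $\xi_0$. By (5) the right side tends to zero, so $r_n\to t$ in measure. □

In the following theorem the first weight is absorbed into $h_n$, so that $r_n^i$ is the ratio of the $i$th weight to the first.

**Theorem 4.1** *Let $d\le2$ and*

$$F_n^i(u)=\int_\Omega r_n^i(x)h_n(x,\nabla u)\,dx,\qquad i=1,\dots,m,$$

*where the $h_n\in\mathcal I(\alpha,\beta)$ are regular, $r_n^1=1$ and $1/R\le r_n^i\le R$. Then $\{F_n\}$ is well-posed with some limit $F$ if and only if $h_n$ $\Gamma$-converges to some $h$ and each $r_n^i$ converges in measure to some $r^i$. In that case $F^i=E_{r^ih}$.*

*Proof* Sufficiency holds in every dimension. Apply Lemma 2.3 to each $r_n^i$ and to their sum, and use Proposition 3.1(i).

For necessity, fix $i$ and write $r_n=r_n^i$. By Theorem 3.2, Proposition 3.1(i) and Lemma 2.1(i), there are $h,h'$ such that

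$$h_n\overset{\Gamma}{\to}h,\qquad r_nh_n\overset{\Gamma}{\to}h',\qquad(1+r_n)h_n\overset{\Gamma}{\to}h+h'.$$

Fix a unit vector $\xi$ and put $r(x)=h'(x,\xi)/h(x,\xi)$. Let $\eta>0$. By Lemma 2.1(iii), for almost every $x$ and every sufficiently small cube $Q\ni x$, condition (3) holds for $h_n,r_n$ when $n$ is large. With $\rho_n=\langle r_n\rangle_Q$, Lemma 4.1 and (1) give

$$\langle|r_n-\rho_n|\rangle_Q\le\eta,\qquad\left|\rho_n-\frac{[r_nh_n]_Q(\xi)}{[h_n]_Q(\xi)}\right|\le c\eta^\gamma.$$

The quotient tends to $r(x)$ when first $n\to\infty$ and then $Q$ shrinks to $x$. Since $\eta$ is arbitrary,

$$\lim_{Q\to x}\ \limsup_n\ \langle|r_n-r|\rangle_Q=0\qquad\text{for almost every }x.$$

Sum over the dyadic cubes of one generation contained in $\Omega$, and let their side tend to zero. Dominated convergence gives $r_n\to r$ in $L^1(\Omega)$. □

We now specialize to quadratic criteria. For a tuple $\mathbf A=(A^1,\dots,A^m)$ of matrix fields, put $F_{\mathbf A}=(E_{A^1},\dots,E_{A^m})$. For $b\in\mathbb R^m$ and a symmetric matrix $M$, put $b\otimes M=(b^1M,\dots,b^mM)$. The problem is *isotropic* if $\mathbf A=a(x)\otimes I$, that is, if its criteria are $\int a^i|\nabla u|^2$.

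By Lemmas 2.1(v) and 2.3, the following holds in every dimension.

(P) *If $M\in\mathcal I(\alpha,\beta)$ and $b:\Omega\to[1/R,R]^m$ is measurable, then $F_{b\otimes M}$ is the $\Gamma_C$-limit of the isotropic problems with coefficient vectors $a_nb$, where $a_n$ is given by Lemma 2.1(v).*

Together with Theorem 4.1, this gives the low-dimensional limits.

**Corollary 4.1** *Let $d\le2$. The limits of well-posed, uniformly elliptic sequences of isotropic quadratic problems are exactly the uniformly elliptic problems of the form $F_{b(x)\otimes M(x)}$.*

## 5 Hadamard well-posed limits in dimension three and higher

In this section we show that oscillating weights are compatible with well-posedness when $d\ge3$, and we determine the limits they produce. The key is a periodic medium whose cell fields do not change when its conductivity is multiplied by different constants on two complementary sets.

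We first construct the medium in harmonic coordinates. In such coordinates a conductivity becomes a divergence-free symmetric tensor, see [17]. Here the coordinates will be folded twice.

We use the classical separable representation of the Schwarz P surface [15]. Let $\theta$ solve $\theta''=-c\sin\theta$ with $\theta(0)=2\pi/3$ and $\theta'(0)=0$, where $c>0$ is chosen so that the least period is one. Then $\theta'^2=c(1+2\cos\theta)$. Put

$$\phi(y)=\theta(y_1)+\theta(y_2)+\theta(y_3),\qquad\Sigma=\{\phi=0\}\subset\mathbb T^3,$$

and write $\theta_i=\theta(y_i)$. The gradient of $\phi$ vanishes only where all $\theta_i=\pm2\pi/3$, so $\Sigma$ is an analytic surface. It is minimal, because on $\Sigma$

$$\sum_{i\ne j}\theta_i''\theta_j'^2=-2c^2\Big(\sum_i\sin\theta_i+\sum_{i<j}\sin(\theta_i+\theta_j)\Big)=0.$$

In each of the eight cubes of side $1/2$, the coordinates $\theta_i$ turn $\Sigma$ into a hexagon meeting all six faces. So $\Sigma$ is connected.

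The function $\phi$ is invariant under the group $\mathcal G$ of signed permutations of the coordinates. Hence the normal of $\Sigma$ is not constant, and by analyticity it is not constant on any open piece. Finally, $\phi>0$ on the closed line $y_2=y_3=0$.

Let $z$ be the signed distance to $\Sigma$, negative where $\phi>0$. Fix $\varepsilon>0$ so that normal coordinates $(s,z)$, $s\in\Sigma$, are valid for $|z|<5\varepsilon$. Put $N=\{|z|<2\varepsilon\}$. Divergences of matrix fields are taken row by row.

**Lemma 5.1**

(i) *There is a smooth, symmetric, divergence-free field $\sigma_0$ on $\mathbb T^3$ that is positive definite on $N$ and zero outside $N$.*

(ii) *Every $w\in C_c^\infty(N;\mathbb R^3)$ with mean zero is the divergence of a symmetric field in $C_c^\infty(N)$.*

*Proof* (i) Let $\nu$ be the unit normal of $\Sigma$. Minimality means that the matrix measure $(I-\nu\nu^T)\mathcal H^2|_\Sigma$ is divergence free. Convolve it with a smooth nonnegative kernel that is positive exactly on the open ball of radius $2\varepsilon$. The result is positive definite on $N$, because $\nu$ is not constant on any open piece of $\Sigma$.

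(ii) Since $N$ is connected, every function in $C_c^\infty(N)$ with mean zero is the divergence of a vector field in $C_c^\infty(N)$. Thus $w=\operatorname{div}T$ for some matrix field $T\in C_c^\infty(N)$.

A smaller kernel in (i) gives a divergence-free $\tilde\sigma_0\in C_c^\infty(N)$ with invertible mean. Adding $Z\tilde\sigma_0$ for a suitable constant matrix $Z$, we may assume that $T$ has mean zero. Then $T_{ij}-T_{ji}=\sum_k\partial_kS_{ijk}$ with $S_{ijk}=-S_{jik}\in C_c^\infty(N)$. As in Belinfante's symmetrization of stress tensors, put

$$B_{ijk}=\tfrac12(S_{ijk}-S_{ikj}-S_{jki}).$$

Then $B_{ijk}=-B_{ikj}$ and $B_{ijk}-B_{jik}=S_{ijk}$. So $T_{ij}-\sum_k\partial_kB_{ijk}$ is symmetric and has divergence $w$. □

**Lemma 5.2** *There are smooth functions $\gamma_\pm$ on $\Sigma$, with $|\gamma_\pm\mp3\varepsilon|<\varepsilon/4$, such that each of the open sets*

$$V_1=\{z<\gamma_+\},\qquad V_2=\{\gamma_-<z<\gamma_+\},\qquad V_3=\{z>\gamma_-\}$$

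*carries a smooth, symmetric, positive definite, divergence-free field $\sigma_j$ with $\int_{V_j}\sigma_j=I$ and the following boundary behaviour. If $\tau$ is the distance to $\partial V_j$ and $\nu=\nabla\tau$, then near $\partial V_j$*

$$\sigma_j=g\,(I-\nu\nu^T)+\kappa\,\nu\nu^T, \tag{7}$$

*where $g\tau^{1/2}$ and $\kappa\tau^{-1/2}$ lie between two positive constants.*

*Proof* (I) We first choose the boundaries. If $\pm k(s)$ are the principal curvatures of $\Sigma$, then

$$\Delta z=-\frac{2k^2z}{1-k^2z^2}.$$

Hence for $\gamma_\pm=\pm3\varepsilon$ the mean curvature $\Delta\tau$ is nonnegative on $\partial V_j$. On each of the two surfaces $\{z=\pm3\varepsilon\}$ it vanishes only on a proper closed subset, where the second fundamental form $\mathrm{II}$ vanishes too.

On each of these connected surfaces, solve a Poisson equation to obtain a smooth $\mathcal G$-invariant function $v$ whose surface Laplacian equals one near that subset. Under the normal displacement $tv$, the mean curvature changes by $\pm t(\Delta v+|\mathrm{II}|^2v)+O(t^2)$. For small $t$ of the appropriate sign, it therefore becomes strictly positive everywhere.

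The displaced surfaces are graphs $z=\gamma_\pm(s)$, and the sets $V_j$ are $\mathcal G$-invariant. If $t$ is small enough, then $\overline N\subset V_j$, normal coordinates based on $\partial V_j$ are valid for $\tau\le2\varepsilon$, and

$$\{3\varepsilon/2\le\tau\le2\varepsilon\}\subset N. \tag{8}$$

(II) Next we construct a boundary layer. Fix $j$, and let $J$ be the area factor of the level surfaces of $\tau$. Then $\partial_\tau J=J\Delta\tau$ is positive for $0\le\tau\le\tau_1$, for some $\tau_1>0$.

Choose a smooth $g(\tau)>0$ on $(0,2\varepsilon]$ that equals $\tau^{-1/2}$ near zero. Take it so small on $[\tau_1,2\varepsilon]$ that

$$\kappa=\frac1J\int_0^\tau g\,\partial_\tau J\,d\tau$$

is positive for $0<\tau\le2\varepsilon$. The integral is taken along normal segments. Near the boundary, $\kappa$ is comparable to $\tau^{1/2}$.

Let $\hat\sigma$ be the right side of (7). Since the normal segments are straight and $g$ depends only on $\tau$,

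$$\operatorname{div}\hat\sigma=(\partial_\tau\kappa+\kappa\Delta\tau-g\Delta\tau)\nu=0.$$

(III) Finally we fill the interior. Let $\chi(\tau)$ be a smooth cutoff with values in $[0,1]$, equal to one for $\tau\le3\varepsilon/2$ and to zero for $\tau\ge2\varepsilon$. The field $\sigma'=\chi\hat\sigma+(1-\chi)I$ is positive definite on $V_j$.

By (8), $\operatorname{div}\sigma'$ has compact support in $N$. It has mean zero by the divergence theorem, because $\sigma'\nu=\kappa\nu\to0$ at $\partial V_j$. Lemma 5.1(ii) gives a symmetric $T\in C_c^\infty(N)$ with $\operatorname{div}T=\operatorname{div}\sigma'$.

For large $\Lambda$, the field $\sigma'-T+\Lambda\sigma_0$ is positive definite and divergence free, and it equals $\hat\sigma$ near $\partial V_j$. Averaging over $\mathcal G$ preserves these properties and makes the integral a positive multiple of $I$. Division by that multiple gives $\sigma_j$. □

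**Proposition 5.1** *Let $d\ge3$ and $t\ge0$. There are a bounded, uniformly elliptic, symmetric matrix field $A$ on $\mathbb T^d$ and an open set $O\subset\mathbb T^d$ such that*

$$\big[(r1_O+r'1_{\mathbb T^d\setminus O})A\big]=r(I+te_1e_1^T)+r'I\qquad\text{for all }r,r'>0, \tag{9}$$

*where $e_1$ is the first coordinate vector. The cell fields do not depend on $r$ and $r'$.*

*Proof* Let first $d=3$. In Lemma 5.2, divide $\sigma_2$ and $\sigma_3$ by two. Add to $\sigma_1$ the divergence-free field $t\zeta(y_2,y_3)e_1e_1^T$, where $\zeta\ge0$ is smooth, has integral one and is supported near the origin. This field has compact support in $V_1$. We now have

$$\int_{V_1}\sigma_1=I+te_1e_1^T,\qquad\int_{V_2}\sigma_2+\int_{V_3}\sigma_3=I. \tag{10}$$

(I) We fold the torus. Define $Z:\mathbb T^3\to\mathbb T^3$ as the identity for $|z|\ge4\varepsilon$. On the normal segment through $s\in\Sigma$, let $Z$ be the piecewise affine map that sends

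$$z=-4\varepsilon,\ -\varepsilon,\ \varepsilon,\ 4\varepsilon\qquad\text{to}\qquad z=-4\varepsilon,\ \gamma_+(s),\ \gamma_-(s),\ 4\varepsilon.$$

It maps $O_1=\{z<-\varepsilon\}$, $O_2=\{|z|<\varepsilon\}$ and $O_3=\{z>\varepsilon\}$ onto $V_1$, $V_2$ and $V_3$, and each restriction is bi-Lipschitz.

Choose a smooth $\omega$ with $\omega(\tau)=\tau^2$ near zero, $\omega(\tau)=\tau$ for $\tau\ge\varepsilon$, and $\omega'>0$ for $\tau>0$. Let $\Phi_j:\overline V_j\to\overline V_j$ replace the normal coordinate $\tau$ by $\omega(\tau)$. It fixes $\partial V_j$ pointwise.

Therefore $U=\Phi_j\circ Z$ on $O_j$ defines a Lipschitz map of the torus. It is homotopic to the identity, so it lifts to a map of $\mathbb R^3$ with $U(x)-x$ periodic. On $O_j$, put

$$A=|\det DU|\,DU^{-1}(\sigma_j\circ U)\,DU^{-T}. \tag{11}$$

(II) We check that $A$ is bounded and uniformly elliptic. Since $Z$ is bi-Lipschitz on $O_j$, it suffices to check (11) with $\Phi_j$ in place of $U$, and only near $\partial V_j$.

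In the splitting into tangential and normal directions, $D\Phi_j=\operatorname{diag}(W,2\tau)$, where $W$ and $W^{-1}$ are bounded. By (7), the transformed field is

$$|\det W|\operatorname{diag}\Big(2\tau\,(g\circ\Phi_j)\,W^{-1}W^{-T},\ \frac{\kappa\circ\Phi_j}{2\tau}\Big).$$

Here $g\circ\Phi_j$ is comparable to $1/\tau$ and $\kappa\circ\Phi_j$ is comparable to $\tau$. So both blocks are bounded and uniformly positive definite.

(III) We show that no current crosses the interfaces. Let $u=\xi\cdot U$, and let $\varphi$ be smooth on $\mathbb T^3$. The function $\psi=\varphi\circ(U|_{O_j})^{-1}$ is bounded and locally Lipschitz on $V_j$. A change of variables and the divergence theorem give

$$\int_{O_j}A\nabla u\cdot\nabla\varphi\,dx=\lim_{\eta\to0}\int_{\{\tau>\eta\}}\sigma_j\xi\cdot\nabla\psi\,dy=-\lim_{\eta\to0}\int_{\{\tau=\eta\}}\kappa\,(\xi\cdot\nu)\,\psi\,d\mathcal H^2=0.$$

This holds for each $j$ separately. Hence $u$ solves the cell problem whatever positive constants multiply $A$ on the sets $O_j$. Also

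$$\int_{O_j}A\nabla u\cdot\nabla u\,dx=\int_{V_j}\sigma_j\xi\cdot\xi\,dy.$$

With $O=O_1$, (9) follows from (10).

For $d>3$, use $O\times\mathbb T^{d-3}$. Append to $A$ the diagonal block $|O|^{-1}I_{d-3}$ on this set and $(1-|O|)^{-1}I_{d-3}$ on its complement. The additional coordinate functions solve the cell problem, and (9) follows again. □

We can now describe all limits. To allow prescribed relations between the criteria, such as bounds on their ratios, fix a nonempty open convex cone $\mathcal K\subset(0,\infty)^m$. Let $\mathcal S(\mathcal K)$ be the set of nonempty finite sums

$$\sum_jb_j\otimes M_j,\qquad b_j\in\mathcal K,\quad M_j\text{ positive definite}.$$

This is a convex cone in the space of $m$-tuples of symmetric matrices. It is open, because the products $e\otimes E$ span that space and

$$b\otimes M+e\otimes E=\tfrac12(b+e)\otimes(M+E)+\tfrac12(b-e)\otimes(M-E).$$

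**Theorem 5.1** *Let $d\ge3$. For a map $F:H\to\mathbb R^m$, the following are equivalent:*

(i) *$F$ is the limit of a well-posed sequence of isotropic problems $F_{a_n\otimes I}$, where all $a_n$ take values in one compact subset of $\mathcal K$;*

(ii) *$F=F_{\mathbf A}$ for a measurable field $\mathbf A$ with values in a compact subset $\mathcal T$ of $\mathcal S(\mathcal K)$.*

*The compact set in* (i) *can be chosen to depend only on $d$, $\mathcal K$ and $\mathcal T$.*

*Proof* Write $\mathcal S=\mathcal S(\mathcal K)$.

(i)⇒(ii). By Theorem 3.2 and Lemma 2.1(i), $F=F_{\mathbf A}$ with $\mathbf A$ bounded. Choose $b_0\in\mathcal K$ so small that $a_n(x)-b_0\in\mathcal K$ for all $n$ and $x$. For a cube $Q$, let $P_n$ be the corrector matrix of $\sum_ia_n^iI$, and put $\mathbf B_{n,Q}=\langle a_n\otimes P_n^TP_n\rangle_Q$. Since $\langle P_n^TP_n\rangle_Q\ge I$,

$$\mathbf B_{n,Q}\in b_0\otimes I+\overline{\mathcal S}.$$

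Moreover, $B^i_{n,Q}\ge[a_n^iI]_Q$ and $\sum_iB^i_{n,Q}=[\sum_ia_n^iI]_Q$.

Let $n\to\infty$ and then shrink $Q$ to $x$. By Lemma 2.1(iii), for almost every $x$ each cluster point $\mathbf B$ satisfies $B^i\ge A^i(x)$ and $\sum_iB^i=\sum_iA^i(x)$. Thus $\mathbf B=\mathbf A(x)$. So $\mathbf A$ takes values in a bounded part of the closed set $b_0\otimes I+\overline{\mathcal S}$, which is contained in $\mathcal S$.

(ii)⇒(i). We may assume that $\mathcal T$ is convex.

(I) We first decompose the elements of $\mathcal T$. We claim that there are $b_0\in\mathcal K$, a compact set $K_0\subset\mathcal K$ and unit vectors $v_1,\dots,v_l$ with rational directions such that every $\mathbf A\in\mathcal T$ has the form

$$\mathbf A=b_0\otimes I+\sum_{k=1}^lb_k\otimes v_kv_k^T,\qquad b_1,\dots,b_l\in K_0. \tag{12}$$

The matrices $vv^T$ with rational direction generate a dense convex subcone of the positive semidefinite cone. Hence they generate every positive definite matrix.

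Choose $b_0\in\mathcal K$ so small that $\mathcal T-2b_0\otimes I\subset\mathcal S$. This compact set lies in the convex hull of finitely many points of $\mathcal S$. Write these points as sums $\sum_kb_k\otimes v_kv_k^T$ over a common finite list of directions, with $b_k\in\mathcal K\cup\{0\}$.

Decomposing $I-\delta\sum_kv_kv_k^T$ for a small $\delta>0$, we can enlarge the list so that $I=\sum_kc_kv_kv_k^T$ with all $c_k>0$. Distributing one copy of $b_0\otimes I$ among the directions gives (12).

Since $d\ge3$, generic translates of closed lines in $\mathbb T^d$ with directions $v_k$ are disjoint. Fix disjoint open round tubes $T_k$ about them. Fix $\eta>0$ with $b_0-\eta K_0\subset\mathcal K$, and put

$$t_k=\frac1{\eta|T_k|},\qquad K_1=\{b_0\}\cup\eta K_0\cup(b_0-\eta K_0).$$

(II) We now make four successive approximations. All fields that occur have common ellipticity bounds. On such fields $\Gamma_C$-convergence is metrizable and local, by Proposition 3.1(i) and Lemma 2.1(i),(ii). So we may approximate separately on finitely many open pieces, and a limit of limits is again a limit.

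First, a field with values in $\mathcal T$ is the $\Gamma_C$-limit of its averages on fine grids. It thus suffices to treat a constant tuple (12).

Second, consider the periodic tuple

$$\mathbf B(y)=b_0\otimes I+\sum_k|T_k|^{-1}1_{T_k}(y)\,b_k\otimes v_kv_k^T.$$

Each $T_k$ is invariant under translation along $v_k$. Hence the components of $\mathbf B$ and their sum are divergence free, and their cell fields are constant. By Lemma 2.1(iv), $\mathbf B(nx)$ $\Gamma_C$-converges to its mean, which is (12).

Third, on $T_k$ the tuple $\mathbf B$ has the constant value

$$\eta b_k\otimes(I+t_kv_kv_k^T)+(b_0-\eta b_k)\otimes I.$$

Apply Proposition 5.1 with $t=t_k$, rotated so that $e_1$ becomes $v_k$. Formula (9) is linear in $(r,r')$, so it applies consistently to each component and to their sum. Hence this value is a $\Gamma_C$-limit of fields $b(x)\otimes M(x)$ with $b(x)\in\{\eta b_k,\ b_0-\eta b_k\}\subset K_1$. The ellipticity bounds of $M$ depend only on $d$ and the numbers $t_k$. The value $b_0\otimes I$ outside the tubes already has this form.

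Fourth, by (P), each such field is a $\Gamma_C$-limit of isotropic fields whose coefficient vectors lie in

$$\{ab:\ \alpha'\le a\le\beta',\ b\in K_1\}.$$

This is a compact subset of $\mathcal K$ that depends only on $d$, $\mathcal K$ and $\mathcal T$. A diagonal sequence and Theorem 3.2 give (i). □

**Corollary 5.1** *Let $d\ge3$ and $0<\alpha\le\beta$. There are $0<\alpha^*\le\beta^*$, depending only on $d,\alpha,\beta$, with the following property. For every $m$ and all matrix fields $A^1,\dots,A^m\in\mathcal I(\alpha,\beta)$, there are measurable $a_n^i:\Omega\to[\alpha^*,\beta^*]$ such that*

$$F_n=\Big(\int_\Omega a_n^i|\nabla u|^2dx\Big)_{i=1}^m\ \overset{\Gamma_C}{\longrightarrow}\ F=\Big(\int_\Omega A^i\nabla u\cdot\nabla u\,dx\Big)_{i=1}^m.$$

*In particular, $(H,F-L)$ is extended Hadamard well-posed with respect to $\{F_n-L\}$ for every load $L$.*

*Proof* Obtain (12) for $m=1$, $\mathcal K=(0,\infty)$ and $\mathcal T=\{A:\alpha I\le A\le\beta I\}$, and apply it to each component. This gives (12) for tuples, with the same directions, with $b_0q$ in place of $b_0$, and with $K_0^m$ in place of $K_0$. The tubes and the numbers $\eta,t_k,\alpha',\beta'$ are then independent of $m$. Part (II) of the preceding proof applies unchanged. □

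*Example 5.1* Let

$$F(u)=\Big(\int_\Omega|\nabla u|^2dx,\ \int_\Omega\big(|\nabla u|^2+|\partial_1u|^2\big)\,dx\Big).$$

In every dimension, each component is a $\Gamma$-limit of uniformly elliptic isotropic functionals. If $d=2$, Corollary 4.1 shows that $F$ is not the limit of any well-posed, uniformly elliptic isotropic sequence. If $d\ge3$, it is such a limit by Corollary 5.1. For that sequence no subsequence of $a_n^2/a_n^1$ converges in measure, since otherwise Lemma 2.3 would make the two limit matrices proportional. So the restriction $d\le2$ in Theorem 4.1 is sharp.

*Remark 5.1* Theorem 5.1 concerns quadratic criteria. For nonquadratic weighted energies in dimension $d\ge3$, Proposition 3.1 and Theorem 3.2 still characterize well-posedness, but we have not determined the set of limits.

## References

1. Alessandrini, G., Nesi, V.: Beltrami operators, non-symmetric elliptic equations and quantitative Jacobian bounds. Ann. Acad. Sci. Fenn. Math. **34**, 47–67 (2009)
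2. Attouch, H.: Variational Convergence for Functions and Operators. Pitman, Boston (1984)
3. Babadjian, J.-F., Barchiesi, M.: A variational approach to the local character of G-closure: the convex case. Ann. Inst. H. Poincaré Anal. Non Linéaire **26**, 351–373 (2009)
4. Briane, M., Milton, G.W., Nesi, V.: Change of sign of the corrector's determinant for homogenization in three-dimensional conductivity. Arch. Ration. Mech. Anal. **173**, 133–150 (2004)
5. Camar-Eddine, M., Seppecher, P.: Closure of the set of diffusion functionals with respect to the Mosco-convergence. Math. Models Methods Appl. Sci. **12**, 1153–1176 (2002)
6. Dal Maso, G.: An Introduction to Γ-Convergence. Birkhäuser, Boston (1993)
7. Dontchev, A.L., Zolezzi, T.: Well-Posed Optimization Problems. Lecture Notes in Mathematics, vol. 1543. Springer, Berlin (1993)
8. Giaquinta, M., Giusti, E.: On the regularity of the minima of variational integrals. Acta Math. **148**, 31–46 (1982)
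9. Jikov, V.V., Kozlov, S.M., Oleinik, O.A.: Homogenization of Differential Operators and Integral Functionals. Springer, Berlin (1994)
10. Kesavan, S., Saint Jean Paulin, J.: Homogenization of an optimal control problem. SIAM J. Control Optim. **35**, 1557–1573 (1997)
11. Li, S.J., Zhang, W.Y.: Hadamard well-posed vector optimization problems. J. Glob. Optim. **46**, 383–393 (2010)
12. Lucchetti, R., Miglierina, E.: Stability for convex vector optimization problems. Optimization **53**, 517–528 (2004)
13. Marino, A., Spagnolo, S.: Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$. Ann. Scuola Norm. Sup. Pisa (3) **23**, 657–673 (1969)
14. Milton, G.W.: The Theory of Composites. Cambridge University Press, Cambridge (2002)
15. Nitsche, J.C.C.: Lectures on Minimal Surfaces, vol. 1. Cambridge University Press, Cambridge (1989)
16. Oppezzi, P., Rossi, A.M.: A convergence for vector-valued functions. Optimization **57**, 435–448 (2008)
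17. Owhadi, H., Zhang, L.: Metric-based upscaling. Commun. Pure Appl. Math. **60**, 675–723 (2007)
18. Torquato, S., Hyun, S., Donev, A.: Multifunctional composites: optimizing microstructures for simultaneous transport of heat and electricity. Phys. Rev. Lett. **89**, 266601 (2002)
19. Visetti, D., Heyde, F.: Euler–Lagrange equations for multiobjective calculus of variations problems via set optimization. arXiv:1911.11754 (2019)
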